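# The Price of Calibrating Self-Negating Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A published forecast can undo itself, as when a warning prompts the intervention that averts the event. Perdomo (2025) showed that, despite such feedback, one can efficiently pass any fixed finite collection of calibration tests that are continuous in the forecast. We ask what it costs to be calibrated, within each of a family of groups, conditional on the exact value that was published. The answer depends on the steepest rate $L$ at which raising a forecast lowers the outcome, and it has two regimes. The sample complexity of reaching error $\varepsilon$ is $\widetilde\Theta((1+L)/\varepsilon^3)$ until $L$ is exponential in $1/\varepsilon$. From there on it is $e^{\Theta(1/\varepsilon)}\log L$, up to a factor $\log\log L$. Self-fulfilling predictions are thus as easy to calibrate as passive ones, while self-negating predictions can be exponentially harder. For swap multicalibration the linear regime never ends. The main tool is a sharp, dimension-free intermediate value theorem for halfspaces.

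## 1 Introduction

A school that is told a student has a 40% chance of graduating may assign a tutor whom it would not have assigned at 41%. People act on the number they are given, so nearly equal forecasts can have very different consequences. It is natural to want a guarantee about that number: among the members of a group who received the forecast $v$, the average outcome should be $v$. This is multicalibration in its original, conditional form (Hébert-Johnson et al., 2018).

With static data, little separates this guarantee from one that pools nearby forecasts, because forecasts can be rounded. When predictions are performative, rounding changes the outcomes. This leads to our question.

> *How much experience does a forecaster need before each number it publishes is correct for the people who react to that number?*

Morgenstern (1928) feared that reactions to public forecasts would defeat them. Simon (1954) and Grunberg and Modigliani (1954) replied that a continuous reaction has a fixed point. Perdomo (2025) made this reply algorithmic, extended it to many groups, and obtained rates like those of supervised learning. His algorithms use tests that are continuous in the forecast, so they leave the conditional question open.

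We answer it with nearly matching upper and lower bounds. Self-fulfilling reactions cost nothing extra, however strong they are. Self-negating reactions have a cost proportional to their steepness, until that cost is exponential in the inverse accuracy. Beyond this point a form of binary search takes over, and further steepness costs only a logarithm.

### 1.1 Overview of Technical Results

We use the outcome performative model. Deploying a randomized predictor $f$ produces features $x\sim\mathcal D_x$, a forecast $p\sim f(x)$ in $[0,1]$, and an outcome $y\sim\mathcal D_y(x,p)$ in $[0,1]$. We write $(x,p,y)\sim\mathcal D(f)$.

**Definition 1.1.** Let $\mathcal C$ be a family of $M$ functions $c:\mathcal X\to[-1,1]$, called groups. Set
$$
\mathrm{ECE}_c(f)=\sup_{s:[0,1]\to[-1,1]}\ \mathbb E_{\mathcal D(f)}[s(p)c(x)(y-p)],\qquad \mathrm{MC}(f)=\max_{c\in\mathcal C}\mathrm{ECE}_c(f).
$$
The swap error $\mathrm{SMC}(f)$ is the supremum of $\mathbb E_{\mathcal D(f)}[s(p)c_p(x)(y-p)]$ over $s$ and over all choices of a group $c_p\in\mathcal C$ for each $p$.

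Some condition on the reaction is necessary. In the discontinuous example of Perdomo (2025, Section 5), every forecast misses the mean it induces by $.01$, so every predictor has error $.01$. We only restrict downward movement. Let $g(x,p)$ be the mean of $\mathcal D_y(x,p)$.

**Definition 1.2.** A distribution map has *self-negation at most $L$* if $g(x,p)-g(x,p')\le L(p'-p)$ for all $x$ and all $p\le p'$. Throughout, $\Lambda=1+L$.

The case $L=0$ contains supervised learning and every nondecreasing reaction, continuous or not. Our main result locates the minimax sample complexity for all $L$.

**Theorem (Informal).** *Let $n^*$ be the number of samples needed to guarantee $\mathrm{MC}(f)\le\varepsilon$ with probability $2/3$, for at most $\varepsilon^{-3}$ groups and self-negation at most $L$. For small $\varepsilon$,*
$$
\begin{aligned}
\Omega\Big(\frac{\Lambda}{\varepsilon^3\log^3(\Lambda/\varepsilon)}\Big)\le\ &n^*\le O\Big(\frac{\Lambda}{\varepsilon^3}\Big) &&\text{if }\Lambda\le e^{1/(400\varepsilon)},\\
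e^{\Omega(1/\varepsilon)}\log\Lambda\le\ &n^*\le e^{O(1/\varepsilon)}\log\Lambda\,\log\log\Lambda &&\text{if }\Lambda\ge e^{1/(400\varepsilon)}.
\end{aligned}
$$
*In the second regime, the worst-case number of distinct forecasts that a multicalibrated predictor must use is $e^{\Theta(1/\varepsilon)}$.*

In supervised learning, $O(1/\varepsilon)$ distinct forecasts always suffice. For such predictors the two errors in Definition 1.1 are within a factor $O(1/\varepsilon)$ of each other. Performativity separates the two notions.

**Theorem (Informal).** *With at most $\Lambda/\varepsilon$ groups, swap multicalibration has sample complexity $\widetilde\Theta(\Lambda/\varepsilon^3)$ for every $\Lambda$. At fixed $\varepsilon$, ordinary multicalibration for the same groups needs only $O(\log^3\Lambda)$ samples.*

The hardest step is the upper bound that is logarithmic in $\Lambda$. It rests on a geometric fact (Theorem 4.1). Suppose a sequence of halfspaces sweeps across a distribution on the unit ball. Then at some step an $e^{-O(1/\varepsilon)}$ fraction of the mass changes sides or lies within $\varepsilon$ of the boundary. This holds in every dimension and for any number of steps.

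### 1.2 Related Work

**Social Science.** The contrast between self-fulfilling and self-defeating prophecies goes back to Merton (1948) and Morgenstern (1928). For a single group, finding Simon's fixed point from samples is a form of noisy binary search (Karp and Kleinberg, 2007). Our lower bound shows that overlapping groups make the problem much harder.

**Performative Prediction.** The framework is due to Perdomo et al. (2020), and outcome performativity to Kim and Perdomo (2023). Farina and Perdomo (2026a,b) extend the approach of Perdomo (2025) to find stable mixtures for arbitrary distribution maps, with few deployments. Anagnostides et al. (2026) prove that finding a single stable model is PPAD-hard. Foster and Hart (2018) obtain smooth calibration against an opponent who sees the forecast. None of these guarantees conditions on the exact forecast, so they are consistent with our lower bounds.

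**Multicalibration.** Swap multicalibration is due to Gopalan et al. (2023). Collina et al. (2026) prove that the supervised sample complexity of multicalibration is $\widetilde\Theta(\varepsilon^{-3})$. Section 5 follows their template of ordered types, dyadic groups that simulate thresholds, and Fano's inequality. What we add there is that steep reactions make room for exponentially many types. Our linear upper bound adapts the two-point forecasts of Foster (1999) and Gupta et al. (2022). The two regimes resemble those found for swap regret by Dagan et al. (2024) and Peng and Rubinstein (2024), although our algorithm is different.

**Margins.** Thresholds on $m$ points have optimal margin $\Theta(1/\log m)$ (Forster et al., 2003). This is essentially the case of Theorem 4.1 in which each point changes sides only once. Green and Konyagin (2009) prove an approximate intermediate value theorem for functions with small Fourier $\ell_1$ norm. The idea of passing to a subpopulation with small covariance comes from correlation rounding and localization (Raghavendra and Tan, 2012; Eldan, 2020).

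## 2 Preliminaries

**The Learning Protocol.** The learner knows $\mathcal C$ and $L$, but not the distribution map. In each of $n$ rounds it deploys a predictor, chosen from the history, and observes one fresh triple $(x,p,y)$. It then outputs a randomized predictor. All functions are taken to be measurable, and logarithms are natural.

**Residuals.** Let $r(x,p)=g(x,p)-p\in[-1,1]$. Put $K=\lceil\Lambda/\varepsilon\rceil$ and $v_i=i/K$ for $0\le i\le K$. Our algorithms use only the following facts:
$$
r(x,0)\ge0\ge r(x,1),\qquad r(x,v_i)-r(x,v_{i+1})\le\varepsilon. \tag{1}
$$
If $f$ has finite range, then $\mathrm{ECE}_c(f)=\sum_v|\mathbb E[c(x)(y-v)1\{p=v\}]|$. As a supremum of linear functionals, $\mathrm{ECE}_c$ is convex under mixtures of predictors.

**Exponential Weights.** Given $T$ rounds and $E$ experts with gains in $[-1,1]$, exponential weights plays distributions of full support. Their total gain is within $\sqrt{2T\log E}$ of the best expert's on every sequence (Cesa-Bianchi and Lugosi, 2006).

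## 3 Algorithmic Results

The direct approach runs an online algorithm on the whole grid, and pays for every grid point. We prove the following baseline in Appendix A.

**Proposition 3.1.** *With probability $1-\delta$, one can achieve $\mathrm{MC}(f)\le\varepsilon$ from $O(\Lambda/\varepsilon^3+\log(M/\delta)/\varepsilon^2)$ samples, and $\mathrm{SMC}(f)\le\varepsilon$ from $O(\Lambda\log(2M)/\varepsilon^3+\log(1/\delta)/\varepsilon^2)$ samples. Each round takes time $O(M\Lambda/\varepsilon)$.*

The main result of this section improves the dependence on $\Lambda$ exponentially. It bounds samples only, and we make no claim about its running time.

**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,1/2]$. There is a learner that uses*
$$
e^{O(1/\varepsilon)}\cdot\log(2M)\cdot\log(2\Lambda)\cdot\log\frac{M\log(4\Lambda)}{\delta}
$$
*samples and, with probability $1-\delta$, returns $f$ with $\mathrm{MC}(f)\le\varepsilon$. The predictor takes at most $e^{O(1/\varepsilon)}\log(2M)$ values.*

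**Technical Overview.** We fix weights on the groups and look for one forecast $v$ that is calibrated for some sizable subpopulation. If $v$ has no such subpopulation, duality gives a halfspace that separates the people for whom $v$ is too low from those for whom it is too high. Halfspaces at adjacent grid points must nearly agree, by (1). The intermediate value theorem says that they cannot all nearly agree, and it supplies a rule for bisecting towards a place where they would not. So the bisection must find a calibrated subpopulation before it gets there. We set that subpopulation aside and repeat.

**Setup.** Assume $\varepsilon\le1/4$, and fix a distribution $\lambda$ of full support on $\mathcal C$. Give $\mathbb R^{\mathcal C}$ the inner product $\langle u,u'\rangle=\sum_c\lambda_cu_cu'_c$, with unit ball $\mathbb B$. Then $\phi(x)=(c(x))_{c\in\mathcal C}$ lies in $\mathbb B$. For $w,w'\in\mathbb B$, define the *crossing set*
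$$
X(w,w')=\{z\in\mathbb B:\ \langle w,z\rangle\ge-\varepsilon,\ \langle w',z\rangle\le\varepsilon\}.
$$
Let $\beta=e^{-C/\varepsilon}$ be the bound of Theorem 4.1, and let $\eta=\varepsilon^5\beta/100$.

A known function $\rho:\mathcal X\to[0,1]$ records the share of each individual that has not yet been assigned a forecast. For $a:\mathcal X\to[0,1]$, put
$$
\mu(a)=\mathbb E[\rho(x)a(x)],\qquad Z_v(a)=\mathbb E[\rho(x)a(x)r(x,v)\phi(x)].
$$

**Lemma 3.3.** *Let $\delta'\le1/2$ and $H=\lceil\log_2(K+2)\rceil$. There is a procedure that uses $O(\eta^{-2}H\log(H/\delta'))$ samples and, with probability $1-\delta'$, does one of the following:*

1. *It correctly reports that $\mu(1)\le2\varepsilon$.*
2. *It returns $v$ and $a:\mathcal X\to[0,1]$ with $\mu(a)\ge\eta$ and $\|Z_v(a)\|\le4\varepsilon\mu(a)$.*

*Proof.* Let $\xi_w(x)=\max\{0,\ \varepsilon+\langle w,\phi(x)\rangle/2\}\in[0,1]$. Let $\mathcal A$ be the convex hull of the functions $\xi_w\xi_{w'}^2$ with $w,w'\in\mathbb B$.

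Draw $N$ feature vectors and form the empirical version $\hat\mu$ of $\mu$. To *query* a grid point $v$, deploy the constant forecast $v$ on $N$ fresh individuals and form the empirical version $\hat Z_v$, with $y-v$ in place of $r$. There will be at most $H$ queries. By Lemma B.1, $N=O(\eta^{-2}\log(H/\delta'))$ ensures with probability $1-\delta'$ that $\hat\mu$ and every queried $\hat Z_v$ are within $\eta$ of their means, uniformly over $\mathcal A\cup\{1\}$. Assume this event. If $\hat\mu(1)<\varepsilon$, report the first alternative. Otherwise continue.

*One query.* If some $a\in\mathcal A$ has $4\varepsilon\hat\mu(a)-\|\hat Z_v(a)\|\ge3\eta$, return $(v,a)$. In that case $4\varepsilon\mu(a)-\|Z_v(a)\|\ge\eta$, which gives the second alternative.

If there is no such $a$, apply the minimax theorem to $4\varepsilon\hat\mu(a)-\langle w,\hat Z_v(a)\rangle$. The pairs $(\hat\mu(a),\hat Z_v(a))$ form a compact convex set, so some $w\in\mathbb B$ makes this expression smaller than $3\eta$ for all $a$. Call $w$ the *certificate* at $v$. It satisfies
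$$
\langle w,Z_v(a)\rangle\ge4\varepsilon\mu(a)-5\eta\qquad\text{for all }a\in\mathcal A. \tag{2}
$$

*The bisection.* Let $\nu$ be the distribution of $\phi(x)$ over the feature sample, with weights proportional to $\rho(x)$. Draw an edge $w\to w'$ whenever $\nu(X(w,w'))<\beta$. Let $\mathcal R$ be the set of vectors reachable from $0$ by a walk with at least one edge. The learner knows $\mathcal R$, and Theorem 4.1 says that $0\notin\mathcal R$.

Start with the lower index $-1$ and the upper index $K+1$, and attach the vector $0$ to both. While the indices are not adjacent, query the grid point at the middle index. If its certificate lies in $\mathcal R$, it becomes the lower end. Otherwise it becomes the upper end.

Suppose that no query returns. We end at adjacent indices $i,i+1$ with vectors $w\in\mathcal R\cup\{0\}$ and $w'\notin\mathcal R$. There is then no edge $w\to w'$, so $\nu(X(w,w'))\ge\beta$. We show that this is impossible.

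*The contradiction.* Put $\xi=\xi_w$, $\xi'=\xi_{-w'}$, $a=\xi\xi'^2$ and $a'=\xi'\xi^2$. Both $\xi$ and $\xi'$ are at least $\varepsilon/2$ when $\phi(x)$ is in the crossing set. Since $\hat\mu(1)\ge\varepsilon$, both $\hat\mu(a)$ and $\hat\mu(a')$ are at least $\varepsilon^4\beta/8$. Hence $\varepsilon\mu(a)$ and $\varepsilon\mu(a')$ exceed $5\eta$, and (2) gives
$$
\langle w,Z_{v_i}(a)\rangle>3\varepsilon\mu(a)\ \text{ if }i\ge0,\qquad \langle w',Z_{v_{i+1}}(a')\rangle>3\varepsilon\mu(a')\ \text{ if }i<K. \tag{3}
$$
Wherever $\xi\xi'>0$, we have $\langle w,\phi\rangle=2\xi-2\varepsilon$ and $\langle w',\phi\rangle=2\varepsilon-2\xi'$. If $i=-1$, then $\langle w',\phi\rangle r(x,0)\le2\varepsilon$ there, contradicting (3). If $i=K$, then $\langle w,\phi\rangle r(x,1)\le2\varepsilon$ there, again contradicting (3). Otherwise write $r=r(x,v_i)$ and $r'=r(x,v_{i+1})$. By (1) and the inequality $2\xi^2\xi'^2\le a+a'$,
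$$
a\langle w,\phi\rangle r+a'\langle w',\phi\rangle r'=2\xi^2\xi'^2(r-r')-2\varepsilon ar+2\varepsilon a'r'\le3\varepsilon(a+a').
$$
Multiplying by $\rho$ and taking expectations contradicts the sum of the two inequalities in (3). ∎

*Proof of Theorem 3.2.* First fix $\lambda$. Start from $\rho_1=1$ and call Lemma 3.3 repeatedly, at most $S=\lfloor1/\eta\rfloor+1$ times. When call $k$ returns $(v^{(k)},a_k)$, set $\rho_{k+1}=\rho_k(1-a_k)$. If the calls succeed, each return lowers $\mathbb E\rho$ by at least $\eta$, so some call reports that the remaining mass is at most $2\varepsilon$.

Let $f_\lambda(x)$ publish $v^{(k)}$ with probability $\rho_k(x)a_k(x)$, and publish $0$ with the remaining probability. By the triangle inequality and $\sum_c\lambda_c|u_c|\le\|u\|$,
$$
\sum_c\lambda_c\,\mathrm{ECE}_c(f_\lambda)\le\sum_k4\varepsilon\,\mathbb E[\rho_ka_k]+2\varepsilon\le6\varepsilon.
$$

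Now run exponential weights over $\mathcal C$ for $T=\lceil2\log(2M)/\varepsilon^2\rceil$ rounds. In round $t$, build $f_{\lambda_t}$, estimate every $\mathrm{ECE}_c(f_{\lambda_t})$ to within $\varepsilon$, and use the estimates as gains. Each of these errors is a maximum of at most $2^{S+1}$ bounded means. So $O((S+\log(MT/\delta))/\varepsilon^2)$ fresh samples suffice, with failure probability $\delta/(2T)$.

The weights gain at most $7\varepsilon$ per round. Every group therefore has average estimated error at most $8\varepsilon$, and average true error at most $9\varepsilon$. By convexity, the uniform mixture of the $f_{\lambda_t}$ has $\mathrm{MC}\le9\varepsilon$. It takes at most $T(S+1)$ values. Take $\delta'=\delta/(2ST)$, note that $1/\eta=e^{O(1/\varepsilon)}$, and replace $\varepsilon$ by $\varepsilon/9$. ∎

## 4 Structural Results

We now prove the geometric statement behind the bisection. Here $\mathbb B$ is the unit ball of any Euclidean space, and crossing sets are defined as above.

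**Theorem 4.1 (Intermediate value theorem for halfspaces).** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, let $\nu$ be a finitely supported distribution on $\mathbb B$, and let $w_0,\dots,w_T\in\mathbb B$ with $T\ge1$ and $w_0=w_T=0$. Then for some $i$,*
$$
\nu\big(X(w_{i-1},w_i)\big)\ge e^{-C/\varepsilon}.
$$

Every point lies in some crossing set, which gives the bound $1/T$. The theorem removes the dependence on $T$. Its exponent is optimal up to the constant, as we note after Lemma 5.3.

Let $\Omega$ be the support of $\nu$. For nonempty $P\subseteq\Omega$, let $\nu_P$ be $\nu$ conditioned on $P$, and let $\sigma_P(u)$ be the standard deviation of $\langle u,z\rangle$ under $\nu_P$. Let $R(P)$ be the radius of the smallest ball containing $P$, and define
$$
\Psi(P)=\log\nu(P)-R(P)^2/\varepsilon.
$$
Note that $\Psi(\Omega)\ge-1/\varepsilon$, and that $\Psi(Q)\ge\Psi(P)+\log\nu_P(Q)$ whenever $Q\subseteq P$.

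**Lemma 4.2.** *Every nonempty $Q\subseteq\Omega$ has a nonempty subset $P$ with $\Psi(P)\ge\Psi(Q)$ and $\sigma_P(u)\le\sqrt{2\varepsilon}\,\|u\|$ for all $u$.*

*Proof.* Let $P$ maximize $\Psi$ among nonempty subsets of $Q$, and let $z_0$ be the center of its smallest ball. Take a unit vector $u$ and $t\ge0$. Every $z\in P$ with $\langle u,z-z_0\rangle\ge t$ satisfies $\|z-z_0-tu\|^2\le R(P)^2-t^2$. By maximality, these points have $\nu_P$-mass at most $e^{-t^2/\varepsilon}$. The same holds for $-u$. Integrating the tails gives $\mathbb E_{\nu_P}\langle u,z-z_0\rangle^2\le2\varepsilon$. ∎

To prove the theorem, we suppose that the sweep is slow and find many populations that a single $w_i$ splits almost evenly. Each split gives a vector whose inner product with $w_i$ is $\Omega(\varepsilon)$. We arrange for these vectors to have length $O(\sqrt\varepsilon)$ and to add as if they were orthogonal, so there can be only $O(1/\varepsilon)$ of them. Yet each additional population costs only a constant factor in mass.

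*Proof of Theorem 4.1.* Put $\gamma=1/1000$, $\beta=e^{-13000/\varepsilon}$, and
$$
A_i=\{z\in\Omega:\langle w_i,z\rangle<-\varepsilon\}\ \subseteq\ B_i=\{z\in\Omega:\langle w_i,z\rangle\le\varepsilon\}.
$$
Then $A_0=\emptyset$ and $B_T=\Omega$. Suppose for contradiction that $\nu(B_i\setminus A_{i-1})<\beta$ for all $i$.

Start from $a_0=0$ and $b_0=T$. Stage $k\ge1$ consists of a set $P_k$ and indices $a_{k-1}\le a_k<b_k\le b_{k-1}$. Write $\nu_k=\nu_{P_k}$ and $\sigma_k=\sigma_{P_k}$, and let $\bar z_k$ be the mean of $\nu_k$. Define
$$
\pi_k=\sum_{j=1}^k16^{k-j}\nu_j,\qquad \Delta_j(i)=-\mathbb E_{\nu_j}\big[1_{A_i}(z)\,(z-\bar z_j)\big],\qquad S_k=\sum_{j=1}^k\Delta_j(b_k),
$$
with $\pi_0=0$ and $S_0=0$. The growing weights in $\pi_k$ will keep the older splits almost fixed. Every stage will satisfy four invariants.

- **(I1)** $\sigma_k(u)\le\sqrt{2\varepsilon}\,\|u\|$ for all $u$, and $\sigma_k(S_{k-1})\le\varepsilon$.
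- **(I2)** $\Psi(P_k)\ge-1/\varepsilon-20k$.
- **(I3)** $\pi_k(B_{b_k}\setminus A_{a_k})\ge\gamma$.
- **(I4)** For $a_k<i\le b_k$, we have $\pi_k(A_i\triangle A_{a_k})\le4\gamma$, $\ \nu_k(A_i)\ge1/4$, and $\nu_k(B_i)\le3/4$.

**Step 1: if $k$ stages exist, then $k\le640/\varepsilon$.** Let $z,z'$ be independent draws from $\nu_j$. Writing a covariance in terms of two copies,
$$
\langle w_i,\Delta_j(i)\rangle=\mathbb E\big[1\{z\notin A_i,\ z'\in A_i\}\,\langle w_i,z-z'\rangle\big]\ge2\varepsilon\,(1-\nu_j(B_i))\,\nu_j(A_i).
$$
Since $a_j<b_k\le b_j$ for all $j\le k$, (I4) gives
$$
\|S_k\|\ge\langle w_{b_k},S_k\rangle\ge k\varepsilon/8. \tag{4}
$$

For the upper bound, let $j<k$. By (I4) at stage $k-1$,
$$
\nu_j(A_{b_k}\triangle A_{b_{k-1}})\le8\gamma\cdot16^{-(k-1-j)}\le16^{-(k-j)}.
$$
We have $S_k-S_{k-1}=\Delta_k(b_k)+\sum_{j<k}(\Delta_j(b_k)-\Delta_j(b_{k-1}))$. Applying Cauchy–Schwarz to each term gives, for every $u$,
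$$
|\langle u,S_k-S_{k-1}\rangle|\le\sum_{j\le k}4^{-(k-j)}\sigma_j(u). \tag{5}
$$
By (I1), $\|S_k-S_{k-1}\|\le\frac43\sqrt{2\varepsilon}\le2\sqrt\varepsilon$. The same bound holds at all earlier stages. Since $\sigma_j$ is a seminorm, (I1) now gives
$$
\sigma_j(S_h)\le\sigma_j(S_{j-1})+\sqrt{2\varepsilon}\,\|S_h-S_{j-1}\|\le\varepsilon\,(1+3(h-j+1))\qquad(j-1\le h\le k). \tag{6}
$$
Take $u=S_{k-1}$ in (5). By (6), the right side is at most $\varepsilon\sum_{\ell\ge0}4^{-\ell}(1+3\ell)=8\varepsilon/3$. Hence $\|S_k\|^2\le\|S_{k-1}\|^2+16\varepsilon/3+4\varepsilon$, and by induction $\|S_k\|^2\le10k\varepsilon$. Comparing with (4) gives $k\le640/\varepsilon$.

It remains to build stage $k+1$ from any $k\le640/\varepsilon$ stages. The construction then never stops, contradicting Step 1.

**Step 2: the next population.** Let $F=B_{b_k}\setminus A_{a_k}$. If $k=0$, put $Q=F=\Omega$.

If $k\ge1$, there is a $j\le k$ with $\nu_j(F)\ge q$, where $\ell=k+1-j$ and $q=\gamma\,32^{-\ell}$. Otherwise $\pi_k(F)<\gamma\sum_{\ell\ge1}16^{\ell-1}32^{-\ell}<\gamma$, contrary to (I3). By (6), $\sigma_j(S_k)\le4\ell\varepsilon$. By Chebyshev's inequality, $\langle S_k,z\rangle$ is within $4\ell\varepsilon\sqrt{2/q}$ of its mean outside a set of $\nu_j$-mass at most $q/2$. Cover this range by at most $7\ell/\sqrt q$ intervals of length $2\varepsilon$. We obtain $Q\subseteq P_j\cap F$, on which $\langle S_k,z\rangle$ stays in one such interval, with
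$$
\nu_j(Q)\ge q^{3/2}/(14\ell)\ge e^{-20\ell}.
$$

In both cases, apply Lemma 4.2 to $Q$ to get $P_{k+1}\subseteq F$. Invariant (I1) holds by construction. Invariant (I2) is immediate for $k=0$, and otherwise follows from $\Psi(P_{k+1})\ge\Psi(Q)\ge\Psi(P_j)-20\ell$.

**Step 3: the next interval.** Write $\pi=\pi_{k+1}=\nu_{k+1}+16\pi_k$. By (I2), $\nu(P_j)\ge e^{-1/\varepsilon-20j}$. Therefore, for every $i$,
$$
\pi(B_i\setminus A_{i-1})\le2e^{1/\varepsilon+20(k+1)}\beta\le\gamma. \tag{7}
$$
For $a_k\le i\le b_k$, let $m(i)=\pi(A_i)-16\pi_k(A_{a_k})$. By (I4), or trivially if $k=0$,
$$
|m(i)-\nu_{k+1}(A_i)|\le64\gamma.
$$
Also $m(a_k)=0$, because $P_{k+1}\subseteq F$.

Let $a_{k+1}$ be the last index in $[a_k,b_k)$ with $m\le1/2$, and put $A=A_{a_{k+1}}$. Then $\nu_{k+1}(A)\le1/2+64\gamma$. Since $P_{k+1}\subseteq B_{b_k}$, this gives $\pi(B_{b_k}\setminus A)>2\gamma$. Let $b_{k+1}$ be the first index $i>a_{k+1}$ with $\pi(B_i\setminus A)\ge\gamma$. This choice ensures (I3).

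For $a_{k+1}<i\le b_{k+1}$, minimality of $b_{k+1}$ and (7) give
$$
\pi(B_i\setminus A)\le\pi(B_i\setminus A_{i-1})+\pi(A_{i-1}\setminus A)\le2\gamma.
$$
In particular $b_{k+1}<b_k$. By the choice of $a_{k+1}$, each such $i$ then has $m(i)>1/2\ge m(a_{k+1})$, so $\pi(A_i)>\pi(A)$. It follows that $\pi(A\setminus A_i)\le\pi(A_i\setminus A)\le2\gamma$. Finally, $\nu_{k+1}(A_i)\ge1/2-64\gamma$ and $\nu_{k+1}(B_i)\le1/2+66\gamma$. This proves (I4) and completes the stage. ∎

## 5 Hardness of Calibrating Self-Negating Predictions

We close by showing that neither algorithm can be much improved in its regime.

**Theorem 5.1.** *Let $\varepsilon$ be smaller than an absolute constant, and let $L\ge0$. In each case below, there are a finite feature space and a family of indicator groups for which the bound applies to every learner that succeeds with probability $2/3$ on all maps with self-negation at most $L$.*

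*a) If $\Lambda\le e^{1/(400\varepsilon)}$, achieving $\mathrm{MC}\le\varepsilon$ takes $\Omega\big(\Lambda/(\varepsilon^3\log^3(\Lambda/\varepsilon))\big)$ samples, with $M\le\varepsilon^{-3}$.*

*b) If $\Lambda\ge e^{1/(400\varepsilon)}$, achieving $\mathrm{MC}\le\varepsilon$ takes $e^{\Omega(1/\varepsilon)}\log\Lambda$ samples, with $M\le\varepsilon^{-3}$. On the hard maps, every predictor with $\mathrm{MC}\le\varepsilon$ takes $e^{\Omega(1/\varepsilon)}$ values.*

*c) For every $\Lambda$, achieving $\mathrm{SMC}\le\varepsilon$ takes $\Omega(\Lambda/\varepsilon^3)$ samples, with $M\le\Lambda/\varepsilon$.*

The hard maps smooth the jump in Perdomo's example and hide it at a different place for each type of individual. Take $\alpha\in(0,1/4]$ and integers $m\ge7$, $J\ge2$ with $mJ\le\Lambda/(4\alpha)$. Features are uniform on $[m]$. For $x\in[m]$ and $j\in[J]$, let
$$
t_{x,j}=\tfrac14+\big(2(x-1)J+2j-1\big)\alpha/\Lambda.
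$$
The open *windows* $W_{x,j}$ of radius $\alpha/\Lambda$ around these points are disjoint and lie in $[1/4,3/4]$. For $\theta\in[J]^m$, outcomes are Bernoulli with mean $p+r_\theta(x,p)$, where
$$
r_\theta(x,p)=\max\big\{-\alpha,\ \min\{\alpha,\ \Lambda(t_{x,\theta_x}-p)\}\big\}.
$$
This mean lies in $[0,1]$ and is continuous. It has slope $-L$ on $W_{x,\theta_x}$ and slope $1$ elsewhere.

Call $f$ *accurate* if $\mathbb E|r_\theta(x,p)|\le\alpha/16$. We show that accuracy is expensive, and that multicalibration forces it.

**Lemma 5.2.** *An accurate predictor takes at least $7m/8$ values. A learner that is accurate with probability $2/3$ for every $\theta$ needs $n\ge m\log J/(120\alpha^2)$ samples.*

*Proof.* We have $|r_\theta|=\alpha$ outside $W_{x,\theta_x}$, so an accurate $f$ misses this window with probability at most $1/16$. By Markov's inequality, at least $7m/8$ types receive a forecast in their own window with probability above $1/2$. This proves the first claim. It also shows that choosing the most likely window for each type gives a vector $\hat\theta$ that agrees with $\theta$ in at least $7m/8$ places.

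Let $\theta$ be uniform. A fixed vector has this much agreement with probability at most $2^{0.55m}J^{-7m/8}\le J^{-0.3m}$, since the binary entropy of $1/8$ is below $0.55$ bits. Let $I$ be the mutual information between $\theta$ and the transcript. Fano's inequality gives $I+\log2\ge\frac23\cdot0.3\,m\log J$, and hence $I\ge m\log J/20$.

Compare with the map whose mean is $p+\alpha$ below $1/4$, is $p$ on $[1/4,3/4]$, and is $p-\alpha$ above $3/4$. It agrees with every hard map outside $[1/4,3/4]$. Inside, the KL divergence of one outcome from this reference is at most $\alpha^2/(p(1-p))\le6\alpha^2$. The chain rule gives $I\le6\alpha^2n$, however the forecasts are chosen. ∎

**Lemma 5.3.** *There are families of indicator groups, independent of $\theta$, with the following properties for all $f$ and $\theta$.*

1. *A family of at most $2m+2$ groups satisfies $\mathbb E|r_\theta|\le2\,\mathrm{SMC}(f)$.*
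2. *If $m=2^{D-1}-1$, a family of at most $24D^3$ groups satisfies $\mathbb E|r_\theta|\le4D\,\mathrm{MC}(f)$.*

*Proof.* Let $k(p)$ be the number of types with $t_{x,\theta_x}\le p$. These locations increase with $x$, so
$$
|r_\theta(x,p)|=\operatorname{sign}(2x-1-2k(p))\,r_\theta(x,p). \tag{8}
$$
The groups $\{x>k\}$ and $\{x\le k\}$, for $0\le k\le m$, give the first claim.

For the second, define random functions $h,s:\{0,\dots,2^D-1\}\to\{\pm1\}$. Pick $\ell\in[D]$ uniformly, and give each $\ell$-bit string an independent random sign. Let $h(i)$ be the sign of the leading $\ell$ bits of $i$. To get $s(j)$, flip the $\ell$th bit $j_\ell$ of $j$, take the sign of the leading $\ell$ bits, and multiply by $1-2j_\ell$.

Given $\ell$, the product $h(i)s(j)$ has mean zero unless $\ell$ is the first bit at which $i$ and $j$ differ. In that case it equals $\operatorname{sign}(i-j)$. So its mean is $\operatorname{sign}(i-j)/D$.

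Take $Q=12D^3$ independent copies. For each pair $i\ne j$, Hoeffding's inequality shows that
$$
\operatorname{sign}(i-j)\cdot\frac1Q\sum_{q=1}^Qh_q(i)s_q(j)\ge\frac1{2D} \tag{9}
$$
fails with probability at most $e^{-3D/2}<4^{-D}$. Fix copies for which it never fails. Use the groups $\{x:h_q(2x-1)=1\}$ and their complements. By (8) and (9),
$$
\frac{\mathbb E|r_\theta|}{2D}\le\frac1Q\sum_q\mathbb E\big[h_q(2x-1)\,s_q(2k(p))\,r_\theta(x,p)\big]\le2\,\mathrm{MC}(f).\qquad∎
$$

Inequality (9) also shows that Theorem 4.1 is sharp. The unit vectors $(s_q(2k))_q/\sqrt Q$ sweep past the $m$ points $(h_q(2x-1))_q/\sqrt Q$ one at a time, with margin at least $1/(2D)$.

*Proof of Theorem 5.1.* For (a) and (b), take $m=2^{D-1}-1$ and $\alpha=64D\varepsilon$. The construction is valid if
$$
4\le D\le\frac1{256\varepsilon}\qquad\text{and}\qquad D\,2^DJ\le\frac{\Lambda}{128\varepsilon}.
$$
There are then at most $24D^3\le\varepsilon^{-3}$ groups, and $\mathrm{MC}(f)\le\varepsilon$ implies accuracy by Lemma 5.3. Lemma 5.2 gives $n=\Omega(2^D\log J/(D\varepsilon)^2)$.

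For (a), take $J=2$ and the largest $D$ with $D2^D\le\Lambda/(256\varepsilon)$. For small $\varepsilon$ we have $4\le D\le\log_2(\Lambda/\varepsilon)\le1/(256\varepsilon)$. Maximality gives $2^D=\Omega(\Lambda/(D\varepsilon))$, and the bound follows.

For (b), take $D=\lfloor1/(800\varepsilon)\rfloor$ and $J=\lfloor\sqrt\Lambda\rfloor$. These are valid because $2^D\le\sqrt\Lambda$. We get $n=\Omega(2^D\log\Lambda)$, and an accurate predictor takes $\Omega(2^D)$ values.

For (c), take $\alpha=32\varepsilon$, $J=2$ and $m=\lfloor\Lambda/(256\varepsilon)\rfloor$, and combine Lemma 5.2 with the first part of Lemma 5.3. ∎

## 6 Discussion and Future Work

Whether social events are as easy to predict as natural ones depends on the direction of the feedback and on the standard of validity. If forecasts must be correct conditional on their published value, Morgenstern's concern has a quantitative form. Correct forecasts exist, but they can require exponentially many distinct values and exponentially many observations. Simon's reply also has a quantitative form: an intermediate value theorem limits the cost, even for many overlapping groups.

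Three questions remain open. First, our search uses a nonconvex optimization and a reachability computation, and we do not know whether it can be made to run in time polynomial in its sample size. Second, the constants in our exponents are far apart, and thresholds may be asymptotically the worst case in Theorem 4.1. Third, the argument relies on the order of the real line, so forecasts over three or more outcomes will need another idea.

## A The Grid Algorithm

*Proof of Proposition 3.1.* For $\mathrm{MC}$, let $\mathcal T$ consist of the $2^{K+1}M$ tests $\tau(x,v)=s(v)c(x)$, where $s$ assigns a sign to each grid point. For $\mathrm{SMC}$, use the $(2M)^{K+1}$ tests $s(v)c_v(x)$. Run exponential weights with gains $\tau(x_t,p_t)(y_t-p_t)$, and let $W_t$ be the weighted average of the tests in round $t$. The weights factor over grid points (for each fixed group, in the first case), so $W_t(x,\cdot)$ can be computed in time $O(KM)$.

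Define $f_t(x)$ as follows. If $W_t(x,0)\le0$, publish $0$. Otherwise, if $W_t(x,1)\ge0$, publish $1$. In both cases $W_t\,r\le0$ by (1). In the remaining case, choose $i$ with $W_t(x,v_i)>0\ge W_t(x,v_{i+1})$. Publish $v_i$ with probability $q$ and $v_{i+1}$ otherwise, where $q$ makes $W_t(x,p)$ have mean zero. Then
$$
\mathbb E_p[W_t(x,p)r(x,p)]=q\,W_t(x,v_i)\big(r(x,v_i)-r(x,v_{i+1})\big)\le\varepsilon.
$$

So in every round the conditional expected gain of the weights is at most $\varepsilon$. As in Perdomo (2025), output the uniform mixture $f$ of $f_1,\dots,f_n$. For each test, $\mathbb E_{\mathcal D(f)}[\tau(x,p)(y-p)]$ is the average of its conditional expected gains. Apply Azuma's inequality to the gains of every test and of the weights, and use the regret bound. With probability $1-\delta$,
$$
\max_{\tau\in\mathcal T}\ \mathbb E_{\mathcal D(f)}[\tau(x,p)(y-p)]\le\varepsilon+O\Big(\sqrt{\log(|\mathcal T|/\delta)/n}\Big).
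$$
Halving $\varepsilon$ and substituting the size of $\mathcal T$ gives both bounds. ∎

## B Deferred Proofs

**Lemma B.1.** *Fix $\lambda$, $\rho$ and $v$ as in Section 3. With probability $1-\delta$ over $N$ independent samples, $\|\hat Z_v(a)-Z_v(a)\|=O(\sqrt{\log(2/\delta)/N})$ for all $a\in\mathcal A\cup\{1\}$. The same holds for $|\hat\mu(a)-\mu(a)|$. The constants are absolute.*

*Proof.* The deviations are convex in $a$, so for $\mathcal A$ it suffices to treat $a=\xi_w\xi_{w'}^2$. By duality of the norm, we must bound the empirical process indexed by $(w,w',u)\in\mathbb B^3$ with summands
$$
\rho(x)(y-v)\,\xi_w(x)\,\xi_{w'}(x)^2\,\langle u,\phi(x)\rangle.
$$
For each sample, this is bounded by $1$ and is a $\frac32$-Lipschitz function of $(\langle w,\phi\rangle,\langle w',\phi\rangle,\langle u,\phi\rangle)\in[-1,1]^3$.

The vector contraction inequality (Maurer, 2016) states that, for $G$-Lipschitz functions $h_i$, a class of vector-valued maps $F$, and independent random signs $\zeta$,
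$$
\mathbb E\sup_F\sum_i\zeta_i\,h_i(F(x_i))\le\sqrt2\,G\ \mathbb E\sup_F\sum_{i,k}\zeta_{ik}F_k(x_i).
$$
Here the last expectation equals $3\,\mathbb E\|\sum_i\zeta_i\phi(x_i)\|\le3\sqrt N$. By symmetrization, the expected uniform deviation is at most $13/\sqrt N$. Changing one sample changes it by at most $2/N$, so McDiarmid's inequality gives the claim. For $\hat\mu$, replace the factor $(y-v)\langle u,\phi(x)\rangle$ by $\pm1$. For $a=1$, omit the factors $\xi$. ∎
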